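# Learning from Partial Labels in Polynomial Time, with Dependent Inputs and Arbitrary Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial labelling, each input comes with a set of candidates that contains its label. Minimizing the infimum loss is statistically sound, but the objective is not convex, even for linear classifiers. We prove that the infimum risk can nevertheless be brought below $\varepsilon$ in time polynomial in the dimension and in $1/\varepsilon$. The target may be any function of a fixed number of halfspaces, with no margin. The candidate sets may come from any unknown, input-dependent process. The features need not be independent, continuous or log-concave. The theorem covers every sub-Gaussian distribution perturbed by independent noise of constant level, bounded-degree Ising models at high temperature, and all distributions with polynomially bounded density relative to these. Under non-ambiguity, the algorithm recovers the fully supervised solution.

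## 1 Introduction

An annotator who cannot name the right label can often rule out wrong ones. Cabannes, Rudi and Bach (2020) gave a general theory for such data. They showed that the infimum loss identifies the supervised solution without any model of the annotator, and proved rates for a kernel estimator. Those rates require the conditional law of the candidate sets to be a regular function of the input.

One would rather assume only that the *target* is simple, and let the annotator be arbitrary. Empirical risk minimization then needs few samples (Liu and Dietterich, 2014), but finding a consistent linear classifier is NP-hard (Beygelzimer et al., 2019). The question is whether another algorithm can reach the same accuracy in polynomial time.

Our contributions are the following.

- We answer this question positively for every fixed number of classes and a wide class of input distributions. The result extends to any predictor built from a fixed number of linear comparisons, and so to rankings and multilabels.
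- We allow strong dependence between features. For smoothed sub-Gaussian inputs and Ising models, we know of no earlier bound polynomial in both the dimension and $1/\varepsilon$, even for an intersection of two halfspaces with full labels.
- We prove a recovery result of independent interest. If a slab holds a constant fraction of the data, then however thin it is, its normal can be located, to the precision of its width, in a subspace of logarithmic dimension.

## 2 Partial labelling with linear scores

Let $\mathcal Y$ be finite, and let $\tau$ be the law of a pair $(X,S)$ with $X\in\mathbb R^d$ and $S\subset\mathcal Y$. The coordinates of $X$ lie in $2^{-b}\mathbb Z\cap[-2^b,2^b]$. Given a loss $\ell:\mathcal Y^2\to[0,1]$ that vanishes on the diagonal, the infimum risk is
$$\mathcal R_S(f)=\mathbb E\min_{y\in S}\ell(f(X),y)\le\mathbb P(f(X)\notin S).$$

**Definition 1 (Realizability).** The law $\tau$ is *$k$-realizable* if $f^*(X)\in S$ almost surely for some $f^*=g(h_1,\dots,h_k)$. Here the $h_j$ are indicators of affine halfspaces, and $g:\{0,1\}^k\to\mathcal Y$ is arbitrary.

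Nothing else is assumed about the law of $S$ given $X$.

### 2.1 Regular inputs

We ask that the inputs have light tails and that each feature carry some noise of its own.

**Definition 2 (Regularity).** Let $\sigma\ge2$. A law $\pi$ on $\mathbb R^d$ is *$\sigma$-regular* if $X\sim\pi$ satisfies two conditions.

1. For some $x_0$ and all unit vectors $v$, $\mathbb E\exp\big((v\cdot(X-x_0))^2/\sigma^2\big)\le2$.
2. The coordinates split into at most $\sigma$ blocks, and each block $I$ has a latent variable $Z$ with the following property. Given $Z$, the coordinates of $\xi=X-\mathbb E[X\mid Z]$ are independent, satisfy $\mathbb E[e^{\xi_i^2/\sigma^2}\mid Z]\le2$, and have variance at least $\sigma^{-2}$ for $i\in I$.

The following laws are regular, with $\sigma$ independent of $d$.

- *Smoothed data.* Take any sub-Gaussian vector $Z$ and add independent noise of constant variance, either Gaussian noise or bit flips. One block suffices.
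- *Ising models* with bounded degree and bounded parameters, under Dobrushin's condition. The blocks are the classes of a proper colouring, and $Z$ lists the spins outside the block. Condition 1 follows from Külske (2003).

In general, these laws have exponentially large density relative to every product measure.

### 2.2 Recovery in polynomial time

The two theorems below are proven in Appendix A.5.

**Theorem 1 (Infimum risk minimization).** Fix $k$ and $\sigma$. Suppose that $\tau$ is $k$-realizable and that its input marginal satisfies $\tau_X\le\Lambda\pi$ for an unknown $\sigma$-regular law $\pi$. There is an algorithm that, given $\Lambda,\varepsilon,\delta$ and independent samples from $\tau$, runs in time
$$\big(d\,b\,\Lambda\,|\mathcal Y|/\varepsilon\big)^{O_{k,\sigma}(1)}\operatorname{polylog}(1/\delta).$$
With probability at least $1-\delta$, it returns a predictor $\hat f$, evaluable within the same time, such that
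$$\mathcal R_S(\hat f)\le\mathbb P(\hat f(X)\notin S)\le\varepsilon .$$

Following Cabannes et al. (2020), call $\tau$ *strictly non-ambiguous* with parameter $\eta$ if $\mathbb P(z\in S\mid X)\le1-\eta$ for every $z\ne f^*(X)$.

**Theorem 2 (Efficient supervision recovery).** If in addition $\tau$ is strictly non-ambiguous, one obtains $\mathbb E\,\ell(\hat f(X),f^*(X))\le\varepsilon$ in the time of Theorem 1 with $\varepsilon$ replaced by $\eta\varepsilon$.

## 3 An efficient algorithm for partial labelling

The predictor is a decision list. Each round finds a piece of the remaining input space on which one label is almost always a candidate. The difficulty is that the remaining inputs may concentrate near the decision boundaries, at different scales for different boundaries.

Set
$$r=r_0+\log(db\Lambda|\mathcal Y|/\varepsilon),$$
where $r_0$ is a large constant. We use four terms throughout.

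- A *routine* is a randomized procedure that runs in time $e^{O(r)}$.
- A *fair* probability is one that is at least $e^{-O(r)}$.
- A *small* subspace has dimension $O(r)$.
- A *region* is a set $\Omega$ of fair $\tau_X$-probability whose membership can be tested in time $e^{O(r)}$.

We write $\mathbb P_\Omega,\mathbb E_\Omega$ for conditioning on $X\in\Omega$, and $P_V$ for orthogonal projection.

We centre the inputs and append a constant coordinate. Since they lie on a finite grid, standard bounds for linear programs let us write $h_j(x)=\mathbf 1\{w_j\cdot x>0\}$ with
$$|w_j\cdot x|\ge1\text{ on the grid},\qquad\|w_j\|\le W=2^{\operatorname{poly}(d,b)}.\tag{1}$$

### 3.1 Three unsupervised steps

Conditioning on a region destroys sub-Gaussian tails. The first step restores their low moments by moving the points slightly.

**Proposition 1 (Denoising).** There is $B=B(\sigma)$ with the following property. For each fixed even $q$, a routine takes a region $\Omega$ and returns a map $\psi$ such that
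$$\mathbb E_\Omega\|X-\psi(X)\|^2=O(r),\qquad\mathbb E_\Omega(v\cdot\psi(X))^q\le(B\sqrt q)^q\quad\text{for all unit }v.$$

The second step is the main one. Call $(w,s)$ an *$\alpha$-slab* of $\Omega$ if $s>0$, $\|w\|\le Ws$ and $\mathbb P_\Omega(|w\cdot X|\le s)\ge\alpha$.

**Proposition 2 (Slab recovery).** For each fixed $\alpha>0$, there are a constant $A=A(\alpha,\sigma)\ge1$ and a routine that maps a region to a small subspace $V$. For every $\alpha$-slab $(w,s)$ of the region, $\operatorname{dist}(w,V)\le As$ with fair probability.

The ratio $s/\|w\|$ may be exponentially small. The third step controls the component of $w$ inside $V$.

**Proposition 3 (Trimming).** A routine takes a region $\Omega$ and a small subspace $V$, and returns a region $\Omega'=\Omega\cap Q$ marked *cell* or *bulk*. The test for $Q$ does not call the test for $\Omega$. For any family of vectors $a_j\in V$ with $\|a_j\|\le W$, one of the following holds with fair probability.

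- The mark is *cell*, and for some $j$ the form $a_j\cdot x$ has constant sign and modulus at least $r$ on $\Omega'$.
- The mark is *bulk*, $\mathbb P_\Omega(\Omega')\ge7/8$, and $|a_j\cdot x|\le5r$ on $\Omega'$ for all $j$.

### 3.2 One linear program

Starting from a region $\Omega$, we proceed as follows, for suitable constants $q$ and $\lambda$.

1. Run Proposition 2 independently $k$ times, with $\alpha=1/(8k)$. Run Proposition 1. Let $V$ be the span of the $k$ subspaces and of the eigenvectors of $\mathbb E_\Omega(X-\psi)(X-\psi)^\top$ with eigenvalue above $\lambda$.
2. Run Proposition 3. If it returns a cell, go back to step 1 with that cell as the region, at most $k$ times.
3. Given a bulk $\Omega'$, draw $z\in\mathcal Y$ uniformly, and draw $n=e^{O(r)}$ examples with inputs in $\Omega'$. Find $\varphi\in\mathcal F$ such that
$$\varphi(x_i)\le\mathbf 1\{z\in S_i\}\ \text{ for all }i,\qquad\frac1n\sum_i\varphi(x_i)\ge2^{-k-3}.\tag{2}$$

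Here $\mathcal F$ is spanned by the products of a polynomial of degree $O(r)$ in $P_Vx$ and a polynomial of degree $q$ in $(x,\psi(x))$. Since $V$ is small, $\dim\mathcal F=e^{O(r)}$. The output is $(R,z)$, where $R$ is the intersection of $\{\varphi>0\}$ with the sets $Q$ met along the way.

**Proposition 4 (Local rule).** With fair probability, $\tau_X(R\cap\Omega)\ge e^{-O(r)}$ and $\mathbb P_{R\cap\Omega}(z\notin S)\le\varepsilon/4$.

The four propositions are proven in Appendices A.1–A.4.

## 4 Previous works

**Partial labels.** Cour et al. (2011) introduced the ambiguity condition and a convex surrogate. Fotakis et al. (2021) give efficient algorithms when labels are coarsened independently of the input. Diakonikolas, Iakovidis, Kane and Zarifis (2025, Theorem E.2) prove a statistical query lower bound of $d^{\Omega(m)}$ for $m$ classes with partial labels, already for Gaussian inputs. An exponent that grows with the number of classes is thus to be expected.

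**Functions of halfspaces, with full labels.** Klivans et al. (2004) obtain time $d^{O(k^2/\varepsilon^2)}$ on the uniform cube. Without distributional assumptions, Alman et al. (2026) obtain $2^{\sqrt d(\log d)^{O(k)}}$, and Lu (2026) obtains $2^{O(\sqrt d)}$ for an intersection of two halfspaces. The smoothed analysis of Chandrasekaran et al. (2024) allows sub-Gaussian inputs, with an exponent that grows with $1/\varepsilon$.

The closest works partition the space and match moments on each piece. Diakonikolas, Kane and Ma (2026) treat log-concave inputs. Diakonikolas, Iakovidis, Kane and Ma (2026) treat inputs dominated by a Gaussian, in time quasi-polynomial in $\Lambda/\varepsilon$. Both tolerate adversarial label noise, which we do not. Our input laws have no such reference geometry and may have atoms on the decision boundaries.

**Borrowed ideas.** The outer loop is that of Rivest (1987), and regions on which all halfspaces are nearly constant also drive Alman et al. (2026). Bounding pseudo-moments through Talagrand's theorem is due to Diakonikolas, Hopkins, Pensia and Tiegel (2025). Certificates of anti-concentration come from Karmalkar et al. (2019) and Raghavendra and Yau (2020), and, for spread directions, from Bakshi et al. (2024). We also use sequential coupling (Marton, 1996), Fourier mollification (Diakonikolas, Kane and Nelson, 2010), random sampling of inliers (Fischler and Bolles, 1981) and determinant exchange (Fedorov, 1972).

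## 5 Applications

**Classification.** A linear classifier with $m$ classes is a function of the $\binom m2$ comparisons between scores. For fixed $m$, Theorem 2 recovers it from any strictly non-ambiguous annotator, even when $\eta$ is inverse polynomial. This includes complementary labels with unknown, input-dependent probabilities.

**Ranking and multilabel.** Sorting $m$ linear utilities uses the same comparisons. For fixed $m$, the theorems apply to the normalized Kendall loss with arbitrary sets of permutations as supervision. For $m$ linear tags and the normalized Hamming loss, take $k=m$.

**Coarse labels.** With three classes and the sets $\{1\}$ and $\{2,3\}$, a predictor of small infimum risk approximates an intersection of two halfspaces. Theorem 1 applies although this supervision is ambiguous. More generally, singletons $S$ give ordinary PAC learning of functions of $k$ halfspaces.

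## 6 Conclusions

For regular inputs and a fixed number of linear comparisons, partial labels can be exploited in polynomial time with no model of the annotator. The algorithm is improper, it assumes that the true label is always a candidate, and its exponent is too large for practice. The theorem is also not distribution-free. By the coarse-label example, removing every assumption on the inputs would give a polynomial-time learner for intersections of two halfspaces, which remains open.

## A Proofs

**Constants.** Constants depend on $k$, $\sigma$ and the fixed parameters of each statement, but never on $r_0$, which is chosen last. The constant in an output bound $O(r)$ may also depend on those in the input bounds. Routines are nested to bounded depth.

**Estimates.** Regions are sampled by rejection, and a routine aborts when it exceeds its time bound. Every expectation we estimate has variance $e^{O(r)}$. Fresh samples therefore give accuracy and failure probability $e^{-Cr}$, for any constant $C$. We take $C$ so large that failures are negligible against all fair probabilities below. Semidefinite programs, eigenvectors and iterates are computed to polynomially many bits, and the inequalities leave room for these errors.

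**Centring.** If $\mu\le e^\rho\pi$, Jensen's inequality gives
$$\mathbb E_\mu(v\cdot(X-x_0))^2\le\sigma^2(\rho+1)\quad\text{for all unit }v.\tag{3}$$
After subtracting an estimate of the mean of $\tau_X$ and appending the constant coordinate, we may thus assume $\|x_0\|\le3\sigma\sqrt r$. The constant coordinate belongs to no block. Every region satisfies $\mathbb P_\Omega\le e^\rho\pi$ for some $\rho$ with $r\le\rho=O(r)$. We extend such laws to $(Z,X)$ using the same density.

**Talagrand's comparison theorem** (Talagrand, 2014, Chapter 2). Let $G$ be a standard Gaussian vector. Suppose $\mathbb E\exp((v\cdot U)^2/\sigma^2)\le2$ for all unit $v$. Then every $l$-Lipschitz seminorm $N$ satisfies, for a universal $C$ and all $t>0$,
$$\mathbb P\big(N(U)>C\sigma(\mathbb EN(G)+tl)\big)\le2e^{-t^2}.\tag{4}$$
One can always take $l\le2\,\mathbb EN(G)$.

**Pseudo-expectations.** A pseudo-expectation of even degree $q$ is a linear form $\tilde{\mathbb E}$ on polynomials in $v\in\mathbb R^d$ of degree at most $q$. It maps $1$ to $1$, is nonnegative on squares, and vanishes on multiples of $\|v\|^2-1$. Evaluation at a unit vector is an example. These forms satisfy Cauchy–Schwarz and make up a compact convex set, over which one can optimize in time $d^{O(q)}$. We write $f\preceq g$ when $g-f$ is a sum of squares. Nonnegative univariate polynomials are sums of squares.

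Let $\mathcal P_q$ be the convex set of polynomials $P(t)=\tilde{\mathbb E}(v\cdot t)^q$. Each is nonnegative, even and homogeneous. Each is convex, because its second derivative along $h$ is $q(q-1)\tilde{\mathbb E}[(v\cdot t)^{q-2}(v\cdot h)^2]\ge0$. Hence $P^{1/q}$ is a seminorm. Moreover $\mathbb EP(G)=(q-1)!!\le q^{q/2}$.

### A.1 Proof of Proposition 1

We prove a stronger statement.

**Lemma 1.** Let $U$ satisfy condition 1 of Definition 2 under $\pi$, with the centre $x_0$ above. Let $\mu\le e^\rho\pi$, where $\rho\ge r$. There is a map $\psi$ with $\|\psi\|\le d\rho$ such that
$$\mathbb E_\mu\|U-\psi(U)\|^2\le B^2\rho,\qquad\sup_{P\in\mathcal P_q}\mathbb E_\mu P(\psi(U))\le(B\sqrt q)^q,$$
where $B=B(\sigma)$. It can be computed in polynomial time from samples of $U$.

*Proof.* Let $N$ be a $\rho^{-1/2}$-Lipschitz seminorm with $\mathbb EN(G)\le1$. Integrating (4) and using $N(x_0)\le3\sigma$ gives
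$$\|N(U)\|_{L^\rho(\mu)}\le e\,\|N(U)\|_{L^\rho(\pi)}\le B_0,\tag{5}$$
with $B_0=B_0(\sigma)\ge1$. Given $P\in\mathcal P_q$, apply this to
$$N(t)=\min_s\big(\|t-s\|/\sqrt\rho+P(s)^{1/q}/\sqrt q\big).$$
Since $\rho\ge r_0\ge q$, a minimizer $s=\psi_P(U)$ satisfies
$$\mathbb E_\mu\|U-\psi_P\|^2\le B_0^2\rho,\qquad\mathbb E_\mu P(\psi_P)\le\theta:=(B_0\sqrt q)^q.$$

It remains to find one map that works for all $P$. Let $\Pi$ be the projection onto the ball of radius $d\rho$. Let $\Gamma=\operatorname{poly}(d,\rho)$ bound $\|\nabla P\|$ on this ball, for all $P\in\mathcal P_q$. Start from $\psi_0=\Pi U$. At step $t$, a semidefinite program either certifies $\sup_P\mathbb E_\mu P(\psi_t)\le3\theta$, and we stop, or finds $P_t$ with $\mathbb E_\mu P_t(\psi_t)\ge2\theta$. In that case, set
$$\psi_{t+1}=\Pi\big(\psi_t-\Gamma^{-2}\nabla P_t(\psi_t)\big).$$
For any map $\psi^*$ with values in the ball, convexity gives
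$$\|\psi_{t+1}-\psi^*\|^2\le\|\psi_t-\psi^*\|^2-2\Gamma^{-2}\big(P_t(\psi_t)-P_t(\psi^*)\big)+\Gamma^{-2}.$$
After $T$ steps, choose $\psi^*=\Pi\psi_{\bar P}$, where $\bar P$ is the average of $P_0,\dots,P_{T-1}$. Homogeneity gives $\mathbb E_\mu\bar P(\psi^*)\le\theta$. Summing, and using $\theta\ge1$,
$$\mathbb E_\mu\|\psi_T-\psi^*\|^2\le B_0^2\rho-T\Gamma^{-2}.$$
So the iteration stops within $B_0^2\rho\Gamma^2$ steps, and $\mathbb E_\mu\|\psi_T-\psi_0\|^2\le4B_0^2\rho$. Finally,
$$\mathbb E_\mu\|U-\psi_0\|^2\le\mathbb E_\mu\|U\|^4/(d\rho)^2\le B_0^4,$$
by (5) applied to each seminorm $|t_i|/\sqrt\rho$. ∎

### A.2 Proof of Proposition 2

We first show that few directions are degenerate on a region (Lemmas 2 and 3), and that they can be detected (Lemma 4). This lets us improve a subspace by any constant factor (Lemma 6). An exchange argument then reaches arbitrary precision (Lemma 7).

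**Lemma 2 (Coupling).** Fix a block, with its variables $Z$ and $\xi$. Let $\mu\le e^\rho\pi$, where $\rho\ge r$. On an extension of $\mu$, there is a vector $\xi'$ whose law given $Z$ is the $\pi$-law of $\xi$ given $Z$. For every $\lambda>0$, the matrix $\mathbb E(\xi-\xi')(\xi-\xi')^\top$ has at most $C(\lambda,\sigma)\rho$ eigenvalues above $\lambda$.

*Proof.* Let $\rho_i$ be the Kullback–Leibler divergence of $\mu(\xi_i\mid Z,\xi_{<i})$ from $\pi(\xi_i\mid Z)$. The chain rule gives $\sum_i\mathbb E\rho_i\le\rho$.

Draw the $\xi_i'$ in order from maximal couplings of these two laws, using fresh randomness. Given the past $(Z,\xi_{<i},\xi'_{<i})$, the variable $\xi_i'$ has law $\pi(\xi_i\mid Z)$. So $\xi'$ has the required law.

Write $\xi_i-\xi_i'=a_i+\Delta_i$, where $a_i$ is the conditional mean given the past. The $\Delta_i$ are martingale differences, hence orthogonal. Recall the entropy inequality
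$$\mathbb E_{\mu'}f\le\mathrm{KL}(\mu'\|\pi')+\log\mathbb E_{\pi'}e^f.$$
Applied to multiples of $\xi_i$, it gives $a_i^2\le C\rho_i$. Applied to $\xi_i^2\mathbf 1_{|\xi_i|>T}/(2\sigma^2)$, it gives
$$\mathbb E\,\xi_i^2\mathbf 1_{|\xi_i|>T}\le2\sigma^2\big(\mathbb E\rho_i+2e^{-T^2/(2\sigma^2)}\big).$$
The same bound holds for $\xi_i'$. Pinsker's inequality gives $\mathbb P(\xi_i\ne\xi_i')\le\sqrt{\mathbb E\rho_i}$. Therefore
$$\mathbb E\Delta_i^2\le\mathbb E(\xi_i-\xi_i')^2\le C\big(T^2\sqrt{\mathbb E\rho_i}+\mathbb E\rho_i+e^{-T^2/(2\sigma^2)}\big).$$
For a large constant $T$, this is at most $\lambda/4$ for all but $O(\rho)$ indices. The matrix $\mathbb Eaa^\top$ has trace $O(\rho)$, so it has $O(\rho)$ eigenvalues above $\lambda/4$. A unit vector $v$ orthogonal to those coordinates and eigenvectors satisfies $\mathbb E(v\cdot(\xi-\xi'))^2\le\lambda$. ∎

**Lemma 3 (Spectrum).** There is $C_1=C_1(\sigma)$ with the following property. If $\mu\le e^\rho\pi$ and $\rho\ge r$, then all but $C_1\rho$ eigenvalues of $\mathbb E_\mu XX^\top$ lie in $[C_1^{-2},C_1^2/2]$.

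*Proof.* The upper bound follows from Lemma 1 with $q=2$, by writing $X=\psi+(X-\psi)$.

For the lower bound, apply Lemma 2 to every block with $\lambda=\sigma^{-3}/4$. Take a unit $v$ orthogonal to the constant coordinate and to all the exceptional eigenvectors. Some block has $\|v_I\|^2\ge1/\sigma$. For that block, put $m=\mathbb E_\pi[X\mid Z]$. Then $\mathbb E(v\cdot(m+\xi'))^2\ge\sigma^{-3}$, and the triangle inequality gives $\mathbb E(v\cdot X)^2\ge\sigma^{-3}/4$. ∎

In particular, for each region we can compute a small subspace $H_\Omega$ such that
$$\mathbb E_\Omega(v\cdot X)^2\le C_1^2\|v\|^2\quad\text{for all }v\perp H_\Omega.\tag{6}$$

**Lemma 4 (Detection).** For each fixed $\alpha\in(0,1)$, there are constants $c,\kappa\in(0,1)$ and $q$, depending only on $\alpha$ and $\sigma$, with the following property. A routine takes a region $\Omega$ and returns a map $\psi$ as in Proposition 1 and a small subspace $F$. If a unit vector $v_0$ satisfies $\mathbb P_\Omega(|v_0\cdot\psi-\theta_0|\le c)\ge\alpha$ for some $\theta_0$, then
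$$\|v_0\|_\infty\ge\kappa\quad\text{or}\quad\|P_Fv_0\|\ge\kappa.$$

*Proof.* **A test polynomial.** Put $s_0=(2\sigma^3)^{-1/2}$ and $c=\alpha s_0/24$. Consider
$$\Phi(t)=2\left(\frac{\sin(t/2c)}{t/2c}\right)^2.$$
This function is nonnegative, is at least $1$ on $[-2c,2c]$, and has integral $4\pi c$. Bernstein's inequality gives $|\Phi^{(j)}|\le2c^{-j}$.

Choose an even $K$ with $4(B\sqrt{4K}/c)^K/K!\le\alpha/4$. Take $\psi$ from Lemma 1, with $q=4K$. For $\theta\in\mathbb R$, let $T_\theta$ be the Taylor polynomial of degree $K-1$ of $\Phi(\cdot-\theta)$ at zero, and set
$$R(t)=\alpha/4+2(t/c)^K/K!-T_\theta(t).$$
Its coefficients are bounded uniformly in $\theta$, and
$$\alpha/4-\Phi(t-\theta)\le R(t)\le\alpha/4+4(t/c)^K/K!-\Phi(t-\theta).$$
Let $\gamma$ be a standard normal variable. The left inequality and the choice of $c$ give
$$\mathbb ER(t+s\gamma)\ge0\quad\text{for all }t\text{ and all }s\ge s_0.\tag{7}$$
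Put $f(v)=\mathbb E_\Omega R(v\cdot\psi)$. The right inequality gives $f(v_0)\le-\alpha/2$ whenever $|\theta-\theta_0|\le c$. By Chebyshev's inequality, $|\theta_0|$ is bounded by a constant, so a fixed finite grid contains such a $\theta$.

**The relaxation.** Suppose $\|v_0\|_\infty<\kappa$, with $\kappa\le1/(4\sigma)$. Then some block $I$ and some $a\in\kappa\mathbb Z\cap[1/(2\sigma),1]$ satisfy $|\|v_{0,I}\|^2-a|\le\kappa$. The routine treats each of the constantly many triples $(\theta,I,a)$ and adds up the resulting subspaces.

For one triple, let $\mathcal E$ be the set of pseudo-expectations of degree $q$ such that
$$\tilde{\mathbb E}f\le-\alpha/3,\qquad\tilde{\mathbb E}\sum_iv_i^4\le\kappa^2,\qquad\tilde{\mathbb E}(\|v_I\|^2-a)^2\le\kappa^2.$$
For the right triple, $\mathcal E$ contains evaluation at $v_0$.

**Claim.** If $\kappa$ is small enough, there is $D=O(r)$ such that, for every $\tilde{\mathbb E}\in\mathcal E$, the $D$ largest eigenvalues of $\Sigma=\tilde{\mathbb E}vv^\top$ sum to at least $\kappa$.

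Let $m=\mathbb E_\pi[X\mid Z]$ for the block $I$. By Jensen's inequality, Lemma 1 applies to $U=m$. Call its output $m'$. With $\xi'$ from Lemma 2, put $\psi^\circ=m'+\xi'$. These vectors are used only in the analysis.

By Lemma 1, and by (4) applied to $\xi'$, the quantities $\mathbb EP(\psi)$, $\mathbb EP(m')$ and $\mathbb EP(\psi^\circ)$ are bounded by a constant, uniformly over $\mathcal P_q$. In particular,
$$M=\mathbb E(\psi-\psi^\circ)(\psi-\psi^\circ)^\top$$
has operator norm at most a constant $C$. Moreover,
$$\psi-\psi^\circ=(\psi-X)+(m-m')+(\xi-\xi').$$
So for any constant $\lambda>0$, the matrix $M$ has at most $D=O(r)$ eigenvalues above $\lambda$. If the claim fails for $\tilde{\mathbb E}$, then $\operatorname{tr}(\Sigma M)\le\lambda+C\kappa$.

Write $R(s)-R(t)=(s-t)R_1(s,t)$. Since $R_1$ has degree less than $K$, we have $R_1^2\preceq C(1+s^q+t^q)$. Cauchy–Schwarz gives
$$\big|\tilde{\mathbb E}f-\tilde{\mathbb E}\,\mathbb ER(v\cdot\psi^\circ)\big|\le C\sqrt{\lambda+\kappa}.\tag{8}$$

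Next condition on $Z$. The $j$-th cumulant of $v\cdot\xi'$ is $c_j(v)=\sum_ic_{ij}v_i^j$, with bounded coefficients $c_{ij}$. Lagrange's identity gives $c_j^2\preceq C\|v\|^2\sum_iv_i^{2j-2}$. Hence
$$c_j^2\preceq C\|v\|^{2j}\quad(j\ge2),\qquad c_j^2\preceq C\|v\|^{2j-4}\sum_iv_i^4\quad(j\ge3).\tag{9}$$
Let $g$ have independent centred Gaussian coordinates, of variances $\operatorname{Var}(\xi_i'\mid Z)-\sigma^{-2}\mathbf 1_{i\in I}$. Put $s=\sqrt a/\sigma\ge s_0$. The variances of $v\cdot\xi'$ and $v\cdot g+s\gamma$ differ by $\sigma^{-2}(\|v_I\|^2-a)$.

Expand moments in cumulants. The difference
$$\mathbb E[R(v\cdot\psi^\circ)\mid Z]-\mathbb E[R(v\cdot(m'+g)+s\gamma)\mid Z]$$
becomes a sum of constantly many terms of degree at most $K$, with bounded coefficients. Each term is a product of factors $v\cdot m'$, $c_j(v)$ and $\|v_I\|^2-a$. Each contains a factor $\|v_I\|^2-a$, or a factor $c_j$ with $j\ge3$.

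By (9) and the definition of $\mathcal E$, the square of that factor has pseudo-expectation at most $C\kappa^2$. By (9) and the moment bound on $m'$, the square of the remaining product has bounded $\mathbb E\tilde{\mathbb E}$. So $\mathbb E\tilde{\mathbb E}$ of the difference is at most $C\kappa$ in modulus.

By (7), $t\mapsto\mathbb ER(t+s\gamma)$ is a sum of squares, so the Gaussian term has nonnegative pseudo-expectation. Together with (8), this gives
$$\tilde{\mathbb E}f\ge-C\sqrt{\lambda+\kappa}-C\kappa>-\alpha/4$$
for small $\lambda$ and $\kappa$. This contradiction proves the claim.

**The subspace.** If $\mathcal E$ is nonempty, the claim and the minimax theorem give a symmetric matrix $\Xi$, with spectrum in $[0,1]$ and trace at most $D$, such that $\operatorname{tr}(\Xi\Sigma)\ge\kappa$ throughout $\mathcal E$. Convex programming finds one with value at least $\kappa/2$. Let $F$ be spanned by its eigenvectors of eigenvalue above $\kappa/4$. Then $\dim F\le4D/\kappa$ and $\|P_Fv_0\|^2\ge\kappa/4\ge\kappa^2$. ∎

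**Lemma 5 (Guessing a slice).** Fix $\beta>0$. A routine takes a region $\Omega$ and a small subspace $V$, and returns a set $T$. For every $a\in V$ and every interval $J$, with fair probability,
$$\mathbb P_\Omega\big(T\,\triangle\,\{a\cdot x\in J\}\big)\le\beta.$$

*Proof.* Draw $O(r)$ points, and guess for each whether $a\cdot x$ lies below, in or above $J$. By linear programming, find a vector of $V$ and two thresholds that separate the three groups. The guess is right with fair probability. Slices with normal in $V$ have VC dimension $O(r)$. So with probability at least $1/2$, every consistent slice has error at most $\beta$. ∎

**Lemma 6 (Refinement).** For each fixed $\alpha$, there is $A_0=A_0(\alpha,\sigma)$ with the following property. For each constant $A$, a routine takes a region $\Omega$ and a small subspace $V$, and returns a small subspace $V'\supset V+H_\Omega$. For every $\alpha$-slab $(w,s)$ with $\operatorname{dist}(w,V)\le As$, we have $\operatorname{dist}(w,V')\le A_0s$ with fair probability.

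*Proof.* First add $H_\Omega$ to $V$. Take $c$ from Lemma 4 at level $\alpha/16$, and put $A_0=4/c$. It suffices to enlarge $V$ so that the distance shrinks by a constant factor whenever it exceeds $A_0s$. Constantly many repetitions then prove the lemma.

Rescale so that $w=a+v$, with $a\in V$, $v\perp V$ and $\|v\|=1$. Then $s\le c/4$. By (6), the event
$$E=\{|w\cdot X|\le c/4,\ |v\cdot X|\le C_1\sqrt{2/\alpha}\}$$
has $\mathbb P_\Omega(E)\ge\alpha/2$. On $E$, the form $a\cdot X$ lies in a fixed bounded range. Partition this range into a constant number $N$ of intervals $J$ of length at most $c/4$, and put $T_J=\{a\cdot x\in J\}$. Summing over $J$ shows that one of them satisfies
$$\mathbb P_\Omega(E\cap T_J)\ge\frac\alpha4\Big(\mathbb P_\Omega(T_J)+\frac1N\Big).$$
Use Lemma 5 to guess a set $T\subset\Omega$ within $\alpha/(8N)$ of $T_J$. Then $\mathbb P_\Omega(T)\ge\alpha/(8N)$ and $\mathbb P_T(E\cap T_J)\ge\alpha/8$. Thus, for some $\theta_0$,
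$$\mathbb P_T(|v\cdot X-\theta_0|\le c/2)\ge\alpha/8.$$

Run Lemma 4 on $T$ to get $\psi$ and $F$. Compress $\mathbb E_T(X-\psi)(X-\psi)^\top$ to $V^\perp$. The resulting matrix has trace $O(r)$. Its operator norm is bounded by a constant, by (6), the lower bound on $\mathbb P_\Omega(T)$ and the moments of $\psi$. Let $F'$ be spanned by its eigenvectors of eigenvalue above a small constant $\lambda$. Then $F'$ is small, and
$$\mathbb E_T(v\cdot(X-\psi))^2\le\lambda+C\|P_{F'}v\|^2.$$
If $\|P_{F'}v\|$ is below a suitable constant, Chebyshev's inequality gives $\mathbb P_T(|v\cdot\psi-\theta_0|\le c)\ge\alpha/16$, and Lemma 4 applies.

In all cases, $v$ has a projection of at least a constant $\kappa'$ on $F$, on $F'$, or on a coordinate axis. Add $F$, $F'$ and a random axis to $V$. With probability at least $1/d$, the distance drops to at most $\sqrt{1-\kappa'^2}$. ∎

Lemma 6 can be applied only a constant number of times, because the dimension grows. The next lemma keeps the dimension fixed. Let $\mathsf h$ be the binary entropy in nats, and fix $\alpha_0\in(0,1/8)$ with
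$$C_1\mathsf h(2\alpha_0)+2\alpha_0\le1/4.$$

**Lemma 7 (Heavy slabs).** Proposition 2 holds for $\alpha=1-\alpha_0/8$.

*Proof.* Let $\mathbb P_\Omega\le e^\rho\pi$ with $r\le\rho=O(r)$. Take an even $J=O(r)$ with $J\ge4C_1(\rho+1)$, and define
$$\mathcal K=\{u:\ \|u\|_\infty\le W+1,\ \ \mathbb P_\Omega(|u\cdot X|>2)\le\alpha_0\}.$$

**Any $J$ vectors of $\mathcal K$ are nearly dependent.** Take $u_1,\dots,u_J\in\mathcal K$. With probability at least $1/2$, at most $2\alpha_0J$ of the constraints $|u_j\cdot X|\le2$ fail. So some fixed set of at most $2\alpha_0J$ indices is exactly the set of failures with probability at least $\frac12e^{-\mathsf h(2\alpha_0)J}$.

Condition on this event and apply Lemma 3. Every vector whose constraint holds lies within $2C_1$ of the span of the eigenvectors with eigenvalue below $C_1^{-2}$. Add the other vectors to that span. All $J$ vectors are then within $2C_1$ of a subspace of dimension at most
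$$C_1\big(\rho+1+\mathsf h(2\alpha_0)J\big)+2\alpha_0J\le J/2.$$

Consequently, the $J/2$ smallest eigenvalues of their Gram matrix $\mathsf G$ sum to at most $4C_1^2J$. By convexity, $\operatorname{tr}(\mathrm{Id}+\mathsf G)^{-1}\ge J/L$, where $L=2+16C_1^2$. Some diagonal entry of the inverse is therefore at least $1/L$. By Cramer's rule, deleting the corresponding vector divides $\det(\mathrm{Id}+\mathsf G)$ by at most $L$.

**Exchange.** Maintain $J-1$ vectors of $\mathcal K$, initially zero, with span $V$. Adding a vector $u$ multiplies the determinant by
$$1+u^\top\Big(\mathrm{Id}+\sum_ju_ju_j^\top\Big)^{-1}u\ \ge\ 1+\operatorname{dist}(u,V)^2.$$
Call $u\in\mathcal K$ *improving* if $\operatorname{dist}(u,V)\ge A_1:=\sqrt{2L}$. Adding an improving vector and then making the best deletion at least doubles the determinant. The determinant lies between $1$ and $(1+d(W+1)^2)^J$. So there are at most $e^{O(r)}$ exchanges.

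**Finding an improving vector.** Take $A_0$ from Lemma 6 at level $1/2$, and set
$$A_2=1+C_1A_0\sqrt{8/\alpha_0},\qquad A=A_0+4A_1A_2.$$
Suppose the given slab has $\operatorname{dist}(w,V)>As$. Scale it down to $\tilde w=Aw/\operatorname{dist}(w,V)$. Then $(\tilde w,1)$ is a $(1-\alpha_0/8)$-slab, at distance exactly $A$ from $V$.

With fair probability, Lemma 6 gives $V'$ with $\operatorname{dist}(\tilde w,V')\le A_0$. By (6) and Chebyshev's inequality, $u^*=P_{V'}\tilde w/A_2$ then satisfies
$$\|u^*\|\le W,\qquad\mathbb P_\Omega(|u^*\cdot X|>1)\le\alpha_0/4,\qquad\operatorname{dist}(u^*,V)\ge4A_1.$$
Draw $O(r)$ points $x_i$ from $\Omega$, and a uniform unit vector $e\in V'\cap V^\perp$. Solve the linear program
$$u\in V',\qquad\|u\|_\infty\le W,\qquad|u\cdot x_i|\le1\ \text{ for all }i,\qquad e\cdot u\ge2A_1.$$
With fair probability, $u^*$ is feasible. Given this event, the $x_i$ are independent draws from $\Omega\cap\{|u^*\cdot x|\le1\}$. The VC bound then shows that, with probability at least $1/2$, every feasible $u$ has $\mathbb P_\Omega(|u\cdot X|>1)\le\alpha_0/2$.

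Round $u$ to a fixed grid, so that $u$ and every value $u\cdot x$ move by at most $1$. The rounded vector is improving. We check this on fresh samples before any exchange, using the gap between $\alpha_0/2$ and $\alpha_0$. The subspace $V'$ is discarded after each trial.

Stop when $e^{Cr}$ consecutive trials produce no exchange, with $C$ large. With probability at least $1/2$, this does not happen while $\operatorname{dist}(w,V)>As$. ∎

**End of the proof.** Put $\beta=1-\alpha_0/16$. For $\alpha<1-\alpha_0/8$, we deduce the proposition at level $\alpha$ from the proposition at level $\alpha/\beta$. Constantly many such steps reach Lemma 7.

Let $(w,s)$ be an $\alpha$-slab, and let $t$ be the least number $t\ge s$ with $\mathbb P_\Omega(|w\cdot X|\le t)\ge\alpha/\beta$. The induction hypothesis gives a subspace at distance $O(t)$ from $w$. For a small constant $\lambda\le1/4$, Lemma 6 then gives $V'\supset H_\Omega$ with
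$$\operatorname{dist}(w,V')\le A_0\max(s,\lambda t).$$
Here $A_0$ does not depend on $\lambda$. If $s\ge\lambda t$, we are done.

Otherwise $s<t/4$, and $\mathbb P_\Omega(|w\cdot X|<t)\le\alpha/\beta$. Put $a=P_{V'}w$. By (6), outside an event of probability $16C_1^2A_0^2\lambda^2$,
$$|w\cdot X|\le s\ \Longrightarrow\ |a\cdot X|\le t/2\ \Longrightarrow\ |w\cdot X|<t.$$
Use Lemma 5 to guess $T\subset\Omega$ within $\lambda$ of $\{|a\cdot x|\le t/2\}$. With $\lambda'=\lambda+16C_1^2A_0^2\lambda^2$ and $\lambda$ small enough, we get $\mathbb P_\Omega(T)\ge\alpha/2$ and
$$\mathbb P_T(|w\cdot X|\le s)\ge\frac{\alpha-\lambda'}{\alpha/\beta+\lambda'}\ge1-\alpha_0/8.$$
Lemma 7 on $T$ gives a subspace at distance $O(s)$ from $w$. The routine returns its sum with $V'$, or $V'$ alone if this last call aborts. This covers both cases. ∎

### A.3 Proof of Proposition 3

Let $p=\dim V$ and $\Omega_0=\Omega$. We run $L=C\log(W2^bd)$ phases, each with $M=CL\cdot17^p$ samples, for a large constant $C$.

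In phase $t$, draw $x_1,\dots,x_M$ from $\Omega_t$. Let $K$ be the convex hull of the points $\pm P_Vx_i$, and define the cells
$$Q_i=\{x:P_V(x-x_i)\in K/4\}.$$
Membership in a cell is a linear program. Using estimates, keep every cell of $\mathbb P_{\Omega_t}$-mass at least $3/M^2$, and none of mass below $1/M^2$. Let $\Omega_{t+1}$ be the part of $\Omega_t$ covered by kept cells. The output is drawn uniformly among the kept cells $\Omega_t\cap Q_i$ of all phases and the bulk $\Omega_L$.

**Little mass is lost.** Consider $M+1$ points of $V$, with symmetric convex hull $K'$. Call a point $x$ isolated if no other point lies in $x+K'/8$. Comparing volumes in the span of $K'$ shows that at most $17^p$ points are isolated.

Suppose $x$ is not isolated, and let $K$ be the symmetric hull of the other points. Then $K'\subset K+K'/8$, so $K'\subset\frac87K$. Hence $x$ lies in the cell of another point.

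By exchangeability, the expected uncovered mass in a phase is at most $17^p/(M+1)$. Discarded cells cost at most $3/M$. Markov's inequality gives $\mathbb P_\Omega(\Omega_L)\ge7/8$ with probability at least $1/2$. In that case, every possible output is a region.

**The alternative.** Fix $j$ and a phase, and let $u=\max_i|a_j\cdot x_i|$. There are three cases.

- If $u\le4r$, then $|a_j\cdot x|\le5r$ on $\Omega_{t+1}$.
- If $u>4r$ and some kept centre has $|a_j\cdot x_i|\ge u/2$, then $a_j\cdot x$ has constant sign and modulus at least $u/4>r$ on that cell.
- Otherwise, $\sup_{\Omega_{t+1}}|a_j\cdot x|\le\frac34u\le\frac34\sup_{\Omega_t}|a_j\cdot x|$.

If the second case never occurs, the choice of $L$ gives $|a_j\cdot x|\le5r$ on $\Omega_L$ for all $j$. So at least one of the $e^{O(r)}$ possible outputs is as required. ∎

### A.4 Proof of Proposition 4

Let $A$ be the constant of Proposition 2 at level $1/(8k)$, and put $c=1/A$. Call an index $j$ *settled* on a region if there are a sign $\omega_j$ and a vector $v_j$ with $\|v_j\|\le1$ such that, on the region,
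$$\operatorname{sign}(w_j\cdot x)\ne\omega_j\ \Longrightarrow\ |v_j\cdot x|\ge r.\tag{10}$$
This property passes to subregions.

**Reaching a bulk.** Consider one pass through steps 1 and 2, on a region that we again call $\Omega$. For each unsettled $j$, let $s_j$ be the least $s$ with $\mathbb P_\Omega(|w_j\cdot X|\le s)\ge1/(8k)$. By (1), $s_j\ge1$, so $(w_j,s_j)$ is a slab. With fair probability, Proposition 2 lets us write, for all these $j$,
$$\frac{w_j}{As_j}=a_j+v_j,\qquad a_j\in V,\quad v_j\perp V,\quad\|v_j\|\le1.$$
Apply Proposition 3 to the $a_j$. A successful cell settles a new index. So with fair probability we reach, within $k+1$ passes, a bulk $\Omega'\subset\Omega$ on which $|a_j\cdot x|\le5r$ for all unsettled $j$.

We now construct a solution of (2). Until stated otherwise, $j$ ranges over the unsettled indices, and probabilities are taken under $\mathbb P_\Omega$.

**A likely sign pattern.** Split each normalized score as
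$$\frac{w_j\cdot x}{As_j}=u_j+g_j+e_j,\qquad u_j=a_j\cdot x,\quad g_j=v_j\cdot\psi,\quad e_j=v_j\cdot(x-\psi).$$
Then $\|g_j\|_{L^q}\le B\sqrt q$ and $\mathbb Ee_j^2\le\lambda$. Put $H=B\sqrt{8kq}$. Jackson's theorem gives a polynomial $\bar u_j$ in $u_j$, of degree $O(r)$, that is within $c/8$ of the truncation of $u_j$ to $[-H-3,H+3]$ whenever $|u_j|\le5r$.

For small $\lambda$, each of the following conditions fails with probability at most $1/8$:
$$X\in\Omega',\qquad\min_j|u_j+g_j+e_j|\ge c,\qquad\max_j|g_j|\le H,\qquad\max_j|e_j|\le c/8.$$
When all four hold, $|\bar u_j+g_j|\ge3c/4$ for all $j$. Hence there are signs $\omega_j$ such that, with probability at least $2^{-k-1}$, the input lies in $\Omega'$ and $\zeta=(\bar u_j,g_j)_j$ lies in
$$\mathcal C=\{|g_j|\le H\text{ and }\omega_j(\bar u_j+g_j)\ge3c/4\text{ for all }j\}.$$

Define $F(\zeta)=\big(1-\frac8c\operatorname{dist}_\infty(\zeta,\mathcal C)\big)_+$. If there is no unsettled index, take $F=1$. On $\Omega'$,
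$$F(\zeta)>0\ \text{ and }\ |e_j|<c/4\quad\Longrightarrow\quad\operatorname{sign}(w_j\cdot x)=\omega_j.\tag{11}$$
Indeed, $F>0$ gives $|g_j|<H+1$ and $\omega_j(\bar u_j+g_j)>c/2$. If $|u_j|\le H+3$, the normalized score is within $3c/8$ of $\bar u_j+g_j$. Otherwise, both have the sign of $u_j$.

**A polynomial minorant.** Put $\gamma=2^{-k-6}$. Convolve $F$ with a sufficiently concentrated probability density whose Fourier transform has compact support. The result is within $\gamma$ of $F$. By Bernstein's inequality, its directional derivatives of order $q$ are bounded by $\Theta^q$, where $\Theta$ depends only on $k$ and $c$.

Let $T$ be its Taylor polynomial of degree $q-1$ at zero, and set
$$\varphi_0=T(\zeta)-\gamma-(\Theta\|\zeta\|)^q/q!.$$
Since $q$ is even, this is a polynomial in $\zeta$. It satisfies
$$F-2\gamma-2(\Theta\|\zeta\|)^q/q!\ \le\ \varphi_0\ \le\ F.$$
We have $\mathbb E[\mathbf 1_{\Omega'}\|\zeta\|^q]\le(C\sqrt q)^q$, with $C$ independent of $q$. Fix $q$ so large that $(\Theta C\sqrt q)^q/q!\le\gamma$. Finally, let
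$$\varphi^*=\varphi_0-\sum_{j\text{ unsettled}}(4e_j/c)^2-\sum_{j\text{ settled}}(v_j\cdot x/r)^2\ \in\ \mathcal F.$$
The first sum has expectation at most $\gamma$, for small $\lambda$. By (3) and $\|x_0\|=O(\sqrt r)$, the second has expectation $O(1/r)$, which is at most $\gamma$ for large $r_0$. Therefore
$$\mathbb E_{\Omega'}\varphi^*\ge\mathbb E_\Omega[\mathbf 1_{\Omega'}\varphi^*]\ge2^{-k-1}-6\gamma\ge2^{-k-2}.$$

We have $\varphi^*\le1$. Where $\varphi^*>0$, we have $F>0$ and every subtracted square is below $1$. By (10) and (11), all $k$ signs are then fixed on $\Omega'\cap\{\varphi^*>0\}$, so $f^*$ takes a single value $z^*$ there. Realizability gives $\varphi^*(X)\le\mathbf 1\{z^*\in S\}$ almost surely on $\Omega'$.

**Solving the program.** The routine draws $z=z^*$ with probability $1/|\mathcal Y|$. The empirical mean of $\varphi^*$ is at most $1$ and has expectation at least $2^{-k-2}$. It thus exceeds $2^{-k-3}$ with probability at least $2^{-k-3}$, in which case (2) is feasible.

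Any solution $\varphi$ is positive on at least a $2^{-k-3}$ fraction of the sample, and on no example with $z\notin S_i$. The sets $\{\varphi>0\}$ have VC dimension at most $\dim\mathcal F$. For large enough $n=e^{O(r)}$, uniform convergence gives
$$\mathbb P_{\Omega'}(\varphi>0)\ge2^{-k-4},\qquad\mathbb P_{\Omega'}(\varphi>0,\ z\notin S)\le2^{-k-6}\varepsilon.$$
Since $\Omega'$ has fair mass, the proposition follows. ∎

### A.5 Proof of Theorems 1 and 2

Let $\Omega$ be the set of inputs not yet covered by the list. Estimate its mass within $\varepsilon/12$, and stop if the estimate is below $\varepsilon/3$.

Otherwise $\tau_X(\Omega)\ge\varepsilon/4$. Proposition 4 then applies, with a mass bound $\beta=e^{-O(r)}$ and a success probability that are the same in every round. Repeat it $e^{O(r)}$ times and test its outputs on fresh samples. Except with negligible probability, this yields a rule $(R,z)$ with
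$$\tau_X(R\cap\Omega)\ge\beta/2,\qquad\mathbb P_{R\cap\Omega}(z\notin S)\le\varepsilon/2.$$
Append this rule to the list.

There are at most $2/\beta$ rounds. No rule calls an earlier one, so membership in $\Omega$ can always be tested in time $e^{O(r)}$. The final predictor uses the first rule that applies, and an arbitrary label if none does. Covered and uncovered inputs each contribute at most $\varepsilon/2$ to $\mathbb P(\hat f(X)\notin S)$.

The total time is $e^{O(r)}$, and the success probability is at least $2/3$. To reach confidence $1-\delta$, make $O(\log(1/\delta))$ runs at accuracy $\varepsilon/2$ and select one on a validation sample. This proves Theorem 1.

Under strict non-ambiguity,
$$\mathbb P(\hat f(X)\notin S\mid X)\ge\eta\,\mathbf 1\{\hat f(X)\ne f^*(X)\}\ge\eta\,\ell(\hat f(X),f^*(X)).$$
Applying Theorem 1 at accuracy $\eta\varepsilon$ proves Theorem 2. ∎
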